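# HOW FAST CAN ONE LEARN TO SWITCH? SHARP PLANT-INDEPENDENT LIMITS FOR STABLE ONLINE CONTROLLER SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of feedback controllers can be combined by drawing one at random at every time step and learning the selection probabilities. Existing guarantees make each learned distribution mean-square stable when it is held fixed. A plant that keeps running during learning sees a changing distribution, however, and can still diverge. Classical remedies slow the updates by an amount that depends on the norms, transients or Lyapunov matrices of the plant. We show that randomized switching needs none of this information. Suppose that a linear plant has $r$ inputs, that every distribution used has mean-square stability margin $\varepsilon$, and that the log-probabilities change by at most $D$, at most once every $T$ steps. Then the running system is mean-square stable whenever

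$$T\ \ge\ C\,\frac r\varepsilon\,\log\Big(1+\frac{e^D-1}{\varepsilon}\Big),$$

where $C$ is an absolute constant. This holds for every state dimension, every library and every learning rule. For $r\ge2$ and small $\varepsilon$, the condition is optimal up to the constant, for all $D$. With an update at every step, the largest safe step has order $\varepsilon^2/r$ for $r\ge2$, and order $\varepsilon^{3/2}$ for a single input. No such guarantee exists when the gains are averaged instead of sampled.

## 1 INTRODUCTION

Switching lets a designer reuse controllers that have already been built and tested. Under *state-independent randomized switching*, the only design variable is a probability vector over these controllers. Banijamali et al. (2019) and Zaki et al. (2022) studied the optimization of such mixtures in Markov decision processes. Anonymous (2027), the starting point of this paper, specialized the problem to linear feedback and derived a step-size bound under which every policy-gradient iterate is mean-square stable. That bound requires a Lyapunov matrix of the plant, and its extension to unknown dynamics is left open there.

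The purpose of such a bound is to protect the plant during online learning. This raises two questions. Stability of each iterate concerns a policy held fixed forever, so what keeps the *running* system stable? And how much must be known about the plant to choose a safe learning rate?

The first question has a long history. Frozen-time theorems (Desoer (1970)) and dwell-time theorems (Hespanha & Morse (1999)) show that slow variation among stable systems preserves stability. Zames & Wang (1991) developed an input-output version based on weighted operator norms. For jump systems with changing probabilities, Bolzern et al. (2010) gave dwell-time conditions, and Lutz & Stilwell (2014) and Zacchia Lun et al. (2019) gave stability tests for a specified model. Online control uses the same principle through sequential strong stability (Cohen et al. (2018)) and through dwell times (Li et al. (2023); Chekan et al. (2026); Nakamura et al. (2026)).

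All these conditions involve quantitative information about the system beyond its decay rate, such as an overshoot constant, a loop gain or a ratio of Lyapunov matrices. For deterministic feedback this is unavoidable, since eigenvalues do not control transients. Szehr et al. (2015) obtained spectral convergence bounds that avoid condition numbers, but these concern a fixed power-bounded map and grow with its dimension. To our knowledge, no previous result gives a safe rate of change in terms of the stability margin and the number of inputs alone.

**Contributions.** We show that such a rate exists for randomized switching, and we determine it. First, we construct Lyapunov matrices whose sensitivity to the switching distribution is bounded independently of the system matrices, the state dimension and the library size (Theorem 1). Second, we deduce mean-square stability under arbitrary trajectory-dependent learning (Theorem 2), and almost-sure convergence at a faster update rate (Theorem 3). Finally, we give matching counterexamples with only two controllers (Theorem 4). One of them also shows that a step-size rule which preserves the stability of every iterate can let the running system diverge.

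## 2 Problem Statement and Notation

Consider $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^r$, and a library of gains $K_1,\dots,K_M$. With $F_m:=A-BK_m$ and switching signal $\sigma$, the closed loop is

$$x_{t+1}=F_{\sigma(t)}x_t. \tag{1}$$

The individual modes need not be stable. We use the input structure only through the fact that all differences $F_m-F_l$ have range in $\mathcal R:=\operatorname{range}B$, a space of dimension at most $r$. We write $|x|$ for the Euclidean norm and $|x|_S^2:=x^\top Sx$.

**Stability margin.** For a distribution $p$ on the library, let $\bar F_p:=\sum_m p(m)F_m$ and

$$\mathcal V_p(S):=\sum_m p(m)(F_m-\bar F_p)^\top S(F_m-\bar F_p).$$

This matrix depends only on the restriction of the form $S$ to $\mathcal R$. The second-moment operator splits into a mean part and a fluctuation part:

$$\mathcal T_p(S):=\sum_m p(m)F_m^\top SF_m=\bar F_p^\top S\bar F_p+\mathcal V_p(S). \tag{2}$$

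Its spectral radius is $\rho(p):=\rho\big(\sum_m p(m)F_m\otimes F_m\big)$. For $\varepsilon\in(0,1]$, the distributions with *margin* $\varepsilon$ form the compact set $\mathcal P_\varepsilon:=\{p:\rho(p)\le e^{-\varepsilon}\}$. It need not be convex or connected.

**Size of an update.** We write $d(p,q)\le D$ if $e^{-D}p(m)\le q(m)\le e^Dp(m)$ for every $m$, and we set $\chi:=e^D-1$. For softmax policies, $d(p_\theta,p_{\theta'})\le\Delta(\theta'-\theta)$, where $\Delta(v):=\max_m v_m-\min_m v_m$.

**Definition 1 (Learner).** Let $(\mathcal F_t)$ be a filtration for which $x_t$, $p_t$ and $\sigma(t-1)$ are $\mathcal F_t$-measurable, and let $\mathbb P(\sigma(t)=m\mid\mathcal F_t)=p_t(m)$. The process $(p_t)$ is an *$(\varepsilon,D,T)$-learner* if, almost surely:

1. $p_t\in\mathcal P_\varepsilon$ for all $t$;
2. $d(p_t,p_{t+1})\le D$ for all $t$;
3. successive changes of $p_t$ are at least $T$ steps apart, where $T\ge1$ is an integer.

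**Relation to fixed-policy stability.** The first condition is a quantitative form of the guarantee of Anonymous (2027). The other two specify how fast learning proceeds. Updates may depend on the entire past, so the definition allows exact, sampled, biased and heavy-tailed gradients. The state is never reset.

## 3 Lyapunov Matrices with Plant-Independent Sensitivity

We seek a Lyapunov matrix for each $p\in\mathcal P_\varepsilon$ such that the matrices of two policies are comparable by a universal factor. Changing $p$ changes both $\bar F_p$ and $\mathcal V_p$, and we treat the two effects separately.

### 3.1 A Weighted Certificate

Set

$$\kappa:=\varepsilon/4,\qquad w_\tau:=e^{\kappa\tau}(1+\kappa^2\tau^2),\qquad h_\tau:=\min\{\tau,1/\kappa\}.$$

For a damping parameter $s\ge0$, define

$$\mathcal L^s_p(Y):=\sum_{\tau\ge1}\frac{w_\tau}{1+sh_\tau}\,(\bar F_p^{\tau-1})^\top Y\bar F_p^{\tau-1},\qquad \mathcal L_p:=\mathcal L_p^0. \tag{3}$$

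The series converges on $\mathcal P_\varepsilon$ because $\rho(\bar F_p)^2\le\rho(p)\le e^{-4\kappa}$.

**Lemma 1 (Weighted certificate).** *For $p\in\mathcal P_\varepsilon$, the equation*

$$S_p=\mathcal L_p(Y_p),\qquad Y_p:=I+\mathcal V_p(S_p), \tag{4}$$

*has a unique solution. It satisfies $S_p\succeq I$ and $\mathcal T_p(S_p)\preceq e^{-\kappa}S_p$, and it is bounded on $\mathcal P_\varepsilon$.*

Separating the mean system from its fluctuations is standard in mean-square small-gain theory (Elia (2005)). With purely exponential weights, equation 4 would be an ordinary stochastic Lyapunov equation. The polynomial factor makes the weighted sequence space an algebra under convolution. This controls changes of $\bar F_p$ without reference to $n$.

### 3.2 Comparison of Certificates

The fluctuations enter through $\mathcal R$. The next lemma limits how often they can circulate there.

**Lemma 2 (Occupation bound).** *Let $(G_k)$ be a countable family of $n\times n$ matrices with ranges in $\mathcal R$. Suppose that $S,X\succ0$ and $\alpha_k\ge1$ satisfy*

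$$\sum_kG_k^\top SG_k\preceq S,\qquad \sum_k\alpha_kG_k^\top XG_k\preceq X.$$

*Then there is a matrix $Z$ with $0\preceq Z\preceq2rS$ and*

$$Z-\sum_kG_k^\top ZG_k\ \succeq\ \sum_k\frac{\alpha_k-1}{\alpha_k+1}\,G_k^\top SG_k.$$

Lemma 2 assumes no relation between $S$ and $X$. It transfers the strict decrease of $X$ to the scale of $S$, and pays a factor $2r$ where a direct argument would pay a condition number. Its proof adds up at most $r$ parallel sums in the sense of Anderson & Duffin (1969).

**Lemma 3 (Removing the damping).** *Let $q\in\mathcal P_\varepsilon$ and $s\ge0$. If $\tilde S\succeq\mathcal L_q^s(I+\mathcal V_q(\tilde S))$, then $S_q\preceq(1+s/\kappa)^{7r}\tilde S$.*

It therefore suffices to turn the certificate of $p$ into a damped certificate for $q$. Doing so gives the central estimate.

**Theorem 1 (Plant-independent comparison).** *There are matrices $P_p$, $p\in\mathcal P_\varepsilon$, uniformly bounded above and below by positive multiples of $I$, such that $\mathcal T_p(P_p)\preceq e^{-\varepsilon/4}P_p$ and*

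$$P_q\preceq\mu P_p\quad\text{whenever } d(p,q)\le D,\qquad
\mu:=\begin{cases}(1+6\chi/\sqrt\varepsilon)^2,&r=1,\\[2pt](1+180\chi/\varepsilon)^{20r},&r\ge2.\end{cases} \tag{5}$$

Theorem 1 holds for every $D$, even when no path of stable policies joins $p$ to $q$. The reason such a bound is possible is that an update moves the mean gain only in directions in which the sampled gain already fluctuates. A mean-square stable system must tolerate those fluctuations, and this gives it robustness in the directions that learning uses.

## 4 Stability During Learning

### 4.1 Mean-Square Stability

**Theorem 2 (Stability of the running system).** *Suppose that*

$$\varepsilon T\ge8\log\mu, \tag{6}$$

*with $\mu$ as in equation 5. Then every $(\varepsilon,D,T)$-learner satisfies*

$$\mathbb E|x_t|^2\le C_0e^{-\varepsilon t/8}\,\mathbb E|x_0|^2,$$

*where $C_0$ does not depend on the learner. If $\mathbb E|x_0|^2<\infty$ and $\mathcal F_{t+1}$-measurable disturbances $v_t$ with $\sup_t\mathbb E|v_t|^2<\infty$ are added to equation 1, then $\sup_t\mathbb E|x_t|^2<\infty$.*

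The overshoot $C_0$ depends on the plant, as it must even for a fixed policy. Condition 6 and the decay rate do not.

**Corollary 1 (Universal learning rates and dwell time).** *Condition 6 holds in each of the following cases.*

1. *$T=1$ and $D\le\varepsilon^2/(30000\,r)$.*
2. *$T=1$, $r=1$ and $D\le\varepsilon^{3/2}/100$.*
3. *Every probability stays at least $p_{\min}$, updates are otherwise of unrestricted size, and $T\ge\frac{160r}{\varepsilon}\log\frac{180}{p_{\min}\varepsilon}$.*

The first two cases use $\chi\le1.01D$, and the third uses $e^D=1/p_{\min}$. By the third, an exploration floor gives a dwell time valid for all plants with $r$ inputs.

**Remark 1 (Use with policy gradient).** Choose $D$ and $T$ satisfying condition 6. After each batch of $T$ steps, take any direction $g_k$ and propose

$$\theta_{k+1}=\theta_k-\min\{\eta_{\rm nom},\,D/\Delta(g_k)\}\,g_k.$$

Accept the proposal if it has margin $\varepsilon$. Started in $\mathcal P_\varepsilon$, this procedure is covered by Theorem 2. The step size requires no model, and the matrices $P_p$ are never computed. The margin itself must still be verified, from prior knowledge or from data. With the noise-free state observations of Anonymous (2027), this can be done exactly once each controller has been observed at $n$ linearly independent states.

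### 4.2 Almost-Sure Convergence

The second moment is sensitive to rare switching sequences. Typical trajectories tolerate faster learning.

**Theorem 3 (Faster updates for almost-sure convergence).** *If*

$$D\le\frac{\varepsilon^{3/2}}{2000\,r\log(46/\varepsilon)},$$

*then every $(\varepsilon,D,1)$-learner satisfies $\mathbb E|x_t|\le C_0e^{-\varepsilon t/16}\,\mathbb E|x_0|$. In particular, $x_t\to0$ almost surely when $\mathbb E|x_0|<\infty$.*

## 5 Limits on the Update Rate

We now show that these conditions have the right form.

**Theorem 4 (Destabilizing schedules).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, each of the following occurs for some plant with $r$ inputs, two controllers, some initial state and a deterministic $(\varepsilon,D,T)$-learner.*

1. *For any $r\ge2$, $D>0$ and $T\ge1$ with*
$$\varepsilon T\le c\,r\log(1+\chi/\varepsilon), \tag{7}$$
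*the second moment $\mathbb E|x_t|^2$ is unbounded.*
2. *For any $r\ge2$, with $T=1$ and $D=C\varepsilon^{3/2}/r$, the state is almost surely unbounded.*
3. *For $r=1$, with $T=1$ and $D=C\varepsilon^{3/2}$, we have $|\mathbb Ex_t|\to\infty$.*

Since $\log(1+180y)\le180\log(1+y)$, the thresholds in conditions 6 and 7 differ by an absolute factor. For $r\ge2$ they therefore determine the entire trade-off between step size and update frequency. For $T=1$ and small $\varepsilon$, the largest step that is safe for all plants has the following order.

| Requirement | $r=1$ | $r\ge2$ |
|---|---|---|
| Second moment tends to zero | $\varepsilon^{3/2}$ | $\varepsilon^2/r$ |
| First absolute moment tends to zero | $\varepsilon^{3/2}$ | $\varepsilon^{3/2}/r$, up to a factor $\log(1/\varepsilon)$ |

The trade-off favors batching. Steps of size $\sqrt\varepsilon$ are safe in mean square when they are spaced by a sufficiently large multiple of $(r/\varepsilon)\log(1/\varepsilon)$. For $r\ge2$, this moves the policy faster than any universally safe per-step rate, by a factor of order $\varepsilon^{-1/2}/\log(1/\varepsilon)$.

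The single-input example has two further consequences. With right-hand side $I$ in its Lyapunov equation, the rule of Anonymous (2027) permits steps $\|\theta_{k+1}-\theta_k\|_1\le2\beta/H_k$. Here $\beta\in(0,1)$ is a safety factor and $H_k=\max_m\|F_m^\top SF_m\|_2$, where $S=I+\mathcal T_{p_k}(S)$.

**Proposition 1 (Two approaches that do not suffice).**

1. *For every $\beta\in(0,1)$, there are a plant with $n=2$, $r=1$ and a schedule obeying this rule, with one update per time step, such that all iterates share a positive margin and $\mathbb E|x_t|^2\to\infty$.*
2. *For every $\varepsilon\le\varepsilon_0$ and $D>0$, there are a plant with $n=2$, $r=1$ and a schedule with $d(p_t,p_{t+1})\le D$ and $\rho(\bar F_{p_t})=e^{-\varepsilon}$, such that the averaged-gain system $x_{t+1}=\bar F_{p_t}x_t$ diverges.*

The first statement does not contradict Theorem 7 of Anonymous (2027), which concerns each iterate separately. The second shows that Theorem 2 depends on randomization: the margin of an averaged gain carries no comparable robustness.

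## 6 Conclusion and Future Work

For randomized switching, the stability margin and the number of inputs suffice to choose a safe learning rate or dwell time. We determined the mean-square threshold up to absolute constants, for all step sizes when $r\ge2$ and for per-step updates when $r=1$.

The constants are not optimized, and the lower bounds are proved only for small margins. The logarithmic gap for the first moment remains, as does optimality for $r=1$ and $T>1$. Our results concern stability, and make no claim that a learner reaches the optimal cost. Certifying the margin from noisy data and extending the bounds to Markovian switching are natural next steps.

## References

W. N. Anderson and R. J. Duffin. Series and Parallel Addition of Matrices. *Journal of Mathematical Analysis and Applications*, 26:576–594, 1969.

Anonymous. Learning to Switch with Guarantees: Gradient-Based Optimization of State-Independent Controller Switching. Under review at ICLR, 2027.

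E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, and N. Vlassis. Optimizing over a Restricted Policy Class in MDPs. In *AISTATS*, 2019.

P. Bolzern, P. Colaneri, and G. De Nicolao. Markov Jump Linear Systems with Switching Transition Rates: Mean Square Stability with Dwell-Time. *Automatica*, 46(6), 2010.

J. A. Chekan, S. R. Etesami, and C. Langbort. Regret-Guaranteed Safe Switching: LQR Setting with Unknown Dynamics. arXiv:2606.22223, 2026.

A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar. Online Linear Quadratic Control. In *ICML*, 2018.

C. A. Desoer. Slowly Varying Discrete System $x_{i+1}=A_ix_i$. *Electronics Letters*, 6(11), 1970.

N. Elia. Remote Stabilization over Fading Channels. *Systems & Control Letters*, 54(3), 2005.

J. P. Hespanha and A. S. Morse. Stability of Switched Systems with Average Dwell-Time. In *IEEE CDC*, 1999.

G. Katriel. Dispersal-Induced Growth in a Time-Periodic Environment. *Journal of Mathematical Biology*, 85, 2022.

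Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. S. Shamma. Online Switching Control with Stability and Regret Guarantees. In *L4DC*, 2023.

C. C. Lutz and D. J. Stilwell. Stability and Disturbance Attenuation for a Switched Markov Jump Linear System. arXiv:1411.5923, 2014.

M. Nakamura, K. Ito, and H. Ishii. Online Switching Control as Learning with Experts. arXiv:2611.18352, 2026.

O. Szehr, D. Reeb, and M. M. Wolf. Spectral Convergence Bounds for Classical and Quantum Markov Processes. *Communications in Mathematical Physics*, 333, 2015.

Y. Zacchia Lun, A. D'Innocenzo, and M. D. Di Benedetto. Robust Stability of Polytopic Time-Inhomogeneous Markov Jump Linear Systems. *Automatica*, 105:286–297, 2019.

M. Zaki, A. Mohan, A. Gopalan, and S. Mannor. Actor-Critic based Improper Reinforcement Learning. In *ICML*, 2022.

G. Zames and L. Y. Wang. Local-Global Double Algebras for Slow $H^\infty$ Adaptation, Part I. *IEEE Transactions on Automatic Control*, 36(2), 1991.

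## A Proofs for Lyapunov Matrices with Plant-Independent Sensitivity

### A.1 Preliminary Estimates

**Weights.** We have $w_0=1$, $w_{\tau+1}\ge e^\kappa w_\tau$ and $w_\tau\le e^{2\kappa\tau}$. Also, $1+\kappa^2(a+b)^2\le2(1+\kappa^2a^2)+2(1+\kappa^2b^2)$. Since $\kappa\le1/4$, for $\tau\ge1$ this gives

$$\sum_{\substack{a+b=\tau\\a,b\ge0}}\frac{w_\tau}{w_aw_b}\le2+4\sum_{a=1}^{\tau-1}\frac1{1+\kappa^2a^2}\le\min\Big\{4\tau,\ 2+\frac{2\pi}\kappa\Big\}\le7h_\tau. \tag{8}$$

**Change of policy.** Let $p,q\in\mathcal P_\varepsilon$ with $d(p,q)\le D$, and put

$$E:=\bar F_q-\bar F_p=\sum_m\big(q(m)-p(m)\big)(F_m-\bar F_p).$$

Then $|q(m)-p(m)|\le\chi p(m)$, and for every $S\succeq0$,

$$E^\top SE\preceq\chi^2\mathcal V_p(S),\qquad\mathcal V_q(S)\preceq(1+\chi)\mathcal V_p(S). \tag{9}$$

The first bound is Cauchy–Schwarz. The second holds because centering at $\bar F_p$ instead of $\bar F_q$ can only increase the second moment under $q$.

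**Change of mean dynamics.** Telescoping gives

$$\bar F_q^{\tau-1}-\bar F_p^{\tau-1}=\sum_{a+b=\tau,\ a,b\ge1}\bar F_p^{a-1}E\bar F_q^{b-1}.$$

For $Y\succeq0$, Cauchy–Schwarz and equation 8 yield

$$\sum_{\tau\ge1}\frac{w_\tau}{7h_\tau}\big|(\bar F_q^{\tau-1}-\bar F_p^{\tau-1})x\big|_Y^2\le\sum_{a,b\ge1}w_aw_b\big|\bar F_p^{a-1}E\bar F_q^{b-1}x\big|_Y^2=x^\top\mathcal L_q\big(E^\top\mathcal L_p(Y)E\big)x. \tag{10}$$

Equations 9 and 10 also hold with $p$ and $q$ exchanged.

Now suppose that $0\preceq Y'\preceq\lambda(1+\chi)Y$ and $E^\top\mathcal L_q(Y')E\preceq\lambda\chi^2Y$. The exchanged form of equation 10, the bound $h_\tau\le1/\kappa$ and the triangle inequality give

$$\mathcal L_q(Y')\preceq\lambda\big(\sqrt{1+\chi}+\chi\sqrt{7/\kappa}\big)^2\mathcal L_p(Y)\preceq\lambda(1+6\chi/\sqrt\varepsilon)^2\mathcal L_p(Y). \tag{11}$$

### A.2 Proof of Lemma 1

*Proof.* The matrix $X_p:=\sum_{t\ge0}e^{3\kappa(t+1)}\mathcal T_p^t(I)$ is the unique solution of $X_p=e^{3\kappa}(I+\mathcal T_p(X_p))$. It is positive definite and continuous in $p$, hence bounded on $\mathcal P_\varepsilon$. Substituting equation 2 and iterating,

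$$X_p=\sum_{\tau\ge1}e^{3\kappa\tau}(\bar F_p^{\tau-1})^\top\big(I+\mathcal V_p(X_p)\big)\bar F_p^{\tau-1}\ \succeq\ e^\kappa\mathcal L_p\big(I+\mathcal V_p(X_p)\big). \tag{12}$$

Thus, for each $s\ge0$, the order-preserving map $\Psi_p^s:=\mathcal L_p^s\circ\mathcal V_p$ satisfies $\Psi_p^s(X_p)\preceq e^{-\kappa}X_p$. Consequently $(\mathrm{id}-\Psi_p^s)^{-1}=\sum_j(\Psi_p^s)^j$ exists and preserves order.

Taking $s=0$ gives a unique $S_p$, with $I\preceq S_p\preceq X_p$. Separating the first term of equation 3 and using $w_{\tau+1}\ge e^\kappa w_\tau$,

$$S_p\succeq e^\kappa\big(Y_p+\bar F_p^\top S_p\bar F_p\big)\succeq e^\kappa\mathcal T_p(S_p).\qquad\square$$

### A.3 Proof of Lemma 2

*Proof.* For $\lambda>0$, define the quadratic form

$$|x|_{Z_\lambda}^2:=\min_{a+b=x}\big(\lambda^{-1}|a|_X^2+|b|_S^2\big).$$

Then $0\preceq Z_\lambda\preceq S$. Choose coordinates on $\mathcal R$ in which $|y|_S^2=\sum_iy_i^2$ and $|y|_X^2=\sum_i\lambda_iy_i^2$. For $y\in\mathcal R$, the same minimum restricted to $a,b\in\mathcal R$ is

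$$\varphi(y,\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\,y_i^2\ \ge\ |y|_{Z_\lambda}^2.$$

Apply the two hypotheses to a minimizing decomposition $x=a+b$. Since $G_ka$ and $G_kb$ lie in $\mathcal R$,

$$|x|_{Z_\lambda}^2\ge\sum_k\Big(\frac{\alpha_k}{\lambda}|G_ka|_X^2+|G_kb|_S^2\Big)\ge\sum_k\varphi(G_kx,\lambda/\alpha_k).$$

Replacing $\lambda_j$ by $\lambda_j/\alpha$, with $\alpha\ge1$, decreases no coefficient of $\varphi(\cdot,\lambda_j)$. It raises the $j$th coefficient from $1/2$ to $\alpha/(\alpha+1)$. Hence

$$\sum_j\varphi(y,\lambda_j/\alpha)\ge\sum_j|y|^2_{Z_{\lambda_j}}+\frac{\alpha-1}{2(\alpha+1)}|y|_S^2.$$

The matrix $Z:=2\sum_jZ_{\lambda_j}$, a sum of at most $r$ terms, has both required properties. $\square$

### A.4 Proof of Lemma 3

*Proof.* Let $S(s):=(\mathrm{id}-\Psi_q^s)^{-1}\mathcal L_q^s(I)\succ0$. Then $S(0)=S_q$, and order preservation gives $S(s)\preceq\tilde S$ at the given value of $s$. It remains to bound the decrease of $S(\cdot)$.

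For any $s\ge0$, write $S=S(s)$ and define

$$G_{\tau,m}:=\sqrt{\frac{w_\tau q(m)}{1+sh_\tau}}\,(F_m-\bar F_q)\bar F_q^{\tau-1},\qquad\alpha_\tau:=1+(\kappa+s)h_\tau,\qquad g_\tau:=\frac{h_\tau}{1+sh_\tau}.$$

Then $\sum G_{\tau,m}^\top SG_{\tau,m}=\Psi_q^s(S)\preceq S$. Moreover, $\alpha_\tau w_\tau/(1+sh_\tau)\le(1+\kappa\tau)w_\tau\le e^{3\kappa\tau}$. By equation 12, Lemma 2 applies with $X=X_q$. Let $Z\preceq2rS$ be the resulting matrix. Since $\kappa h_\tau\le1$,

$$g_\tau\le\frac1{\kappa+s},\qquad\frac{\alpha_\tau-1}{\alpha_\tau+1}\ge\frac{(\kappa+s)g_\tau}3.$$

The equation for $S(s)$ can be differentiated term by term, since $h_\tau$ is bounded. This gives

$$(\mathrm{id}-\Psi_q^s)(-S')\preceq\frac{\mathcal L_q^s(I)}{\kappa+s}+\sum_{\tau,m}g_\tau G_{\tau,m}^\top SG_{\tau,m}\preceq(\mathrm{id}-\Psi_q^s)\Big(\frac{S+3Z}{\kappa+s}\Big).$$

Therefore $-S'\preceq7rS/(\kappa+s)$. The matrix function $(\kappa+s)^{7r}S(s)$ is thus nondecreasing, which proves the claim. $\square$

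### A.5 Proof of Theorem 1: One Input

*Proof.* Let $b$ be a unit vector whose span contains $\mathcal R$. Then $\mathcal V_p(S)=|b|_S^2\mathcal V_p(I)$, so equation 12 implies $b^\top\mathcal L_p(\mathcal V_p(I))b\le e^{-\kappa}$. Define

$$\hat Y_p:=\zeta I+\mathcal V_p(I),\qquad P_p:=\mathcal L_p(\hat Y_p).$$

Since $\mathcal L_p(I)\preceq S_p$ is bounded, a single $\zeta\in(0,1]$ ensures $|b|_{P_p}\le1$ for all $p\in\mathcal P_\varepsilon$. Then $\zeta I\preceq P_p\preceq S_p$ and $\mathcal V_p(P_p)\preceq\hat Y_p$. The last step of A.2 gives $\mathcal T_p(P_p)\preceq e^{-\kappa}P_p$.

By equation 9, $\hat Y_q\preceq(1+\chi)\hat Y_p$ and $E^\top P_qE\preceq E^\top E\preceq\chi^2\hat Y_p$. Equation 11 with $\lambda=1$ completes the proof. $\square$

### A.6 Proof of Theorem 1: Small Updates

For $r\ge2$ we take $P_p:=S_p$. By Lemma 1, only the comparison remains to be proved.

*Proof for $0<\chi\le\sqrt\varepsilon/11$.* Fix $x$ and put $\ell^2:=x^\top\mathcal L_q(Y_p)x$. With $Y=Y_p$, equations 4 and 9 bound the right side of equation 10 by $\chi^2\ell^2$. The triangle inequality gives

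$$\ell\le|x|_{S_p}+\chi\sqrt{7/\kappa}\,\ell\le|x|_{S_p}+\ell/2,$$

so $\ell\le2|x|_{S_p}$.

Next use $|y+y'|^2\le(1+a)(|y|^2+|y'|^2/a)$ in the norm of $Y_p$, with $y=\bar F_p^{\tau-1}x$, $y+y'=\bar F_q^{\tau-1}x$ and $a=7\chi h_\tau$. Summing over $\tau$ and using equation 10 again,

$$x^\top\mathcal L_q^{7\chi}(Y_p)x\le|x|_{S_p}^2+\chi\ell^2\le(1+4\chi)|x|_{S_p}^2.$$

By equation 9, $I+\mathcal V_q(S_p)\preceq(1+\chi)Y_p$. Since $\chi\le1/11$ and $h_\tau\ge1$,

$$(1+\chi)(1+4\chi)(1+7\chi h_\tau)\le1+16\chi h_\tau.$$

Hence $\mathcal L_q^{16\chi}(I+\mathcal V_q(S_p))\preceq S_p$. Lemma 3 gives $S_q\preceq(1+64\chi/\varepsilon)^{7r}S_p$. $\square$

### A.7 Proof of Theorem 1: Large Updates

*Proof for $\chi>\sqrt\varepsilon/11$.* Put $\Lambda:=1+\chi$ and $\Gamma:=\Lambda\sqrt{7/\kappa}$. Let $U$ and $V$ be the restrictions of $S_p$ and $S_q$ to $\mathcal R$. We shrink the large gaps in the spectrum of $V$ relative to $U$, and show that the resulting form still gives a damped certificate for $q$.

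**Step 1: transfer functions.** Let $\mathcal O:=\mathbb R^n\oplus\mathcal R^M$ and

$$\mathsf Cy:=\Big(y,\ \big(\sqrt{q(m)}\,(F_m-\bar F_q)y\big)_{m=1}^M\Big)\in\mathcal O.$$

A positive definite form $W$ on $\mathcal R$ induces a norm on $\mathcal O$, with the Euclidean norm on the first summand. Then $|\mathsf Cy|_W^2=y^\top(I+\mathcal V_q(W))y$. For a formal power series $G=\sum_\tau G_\tau z^\tau$ whose coefficients map $\mathcal R$ into $\mathcal R$ or $\mathcal O$, define

$$\|G\|_W^2:=\frac7\kappa\sup_{|u|_W=1}\sum_{\tau\ge0}w_\tau|G_\tau u|_W^2.$$

This norm is submultiplicative, by Cauchy–Schwarz and equation 8.

Let $R_p:=\sum_{\tau\ge1}z^\tau\bar F_p^{\tau-1}|_{\mathcal R}$, define $R_q$ likewise, and set

$$\Theta:=I-ER_p,\qquad H:=\mathsf CR_p,\qquad G:=\mathsf CR_q.$$

The identity $R_q-R_p=R_qER_p$ gives $G\Theta=H$ and $\Theta^{-1}=I+ER_q$. By equations 4 and 9,

$$\|\Theta\|_U\le\Gamma,\qquad\|H\|_U\le\Gamma,\qquad\|\Theta^{-1}\|_V\le\Gamma,\qquad\|G\|_V\le\Gamma.$$

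**Step 2: shrinking the gaps.** Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $V$ relative to $U$, and put $g:=64\Gamma^4$. Cut the list

$$1\le\max\{1,\lambda_1\}\le\max\{1,\lambda_2\}\le\cdots$$

wherever the ratio of consecutive terms exceeds $g$. Call these ratios $g_1,\dots,g_l$. The cuts group the eigenvectors into *levels* $\mathcal R_0,\dots,\mathcal R_l$, which are orthogonal for both $U$ and $V$. The space $\mathcal R_0$ may be zero. Grade $\mathcal O$ in the same way, placing its first summand at level 0.

Set $\nu_j:=\sum_{i=1}^j\log(g_i/g)$, and let $W:=e^{-\nu_j}V$ on $\mathcal R_j$, with the levels again orthogonal. Each large ratio has been reduced to $g$, so $W\preceq g^rU$. For both $V$ and $W$, every eigenvalue relative to $U$ at level $j$ is at least $g^{j-i}$ times every such eigenvalue at level $i<j$. This also holds on $\mathcal O$.

**Step 3: blocks that lower the level.** Write $\Theta=\Theta_++\Theta_-$ and $H=H_++H_-$, where the minus parts contain the blocks that strictly lower the level. A block that lowers it by $d$ has $U$-norm at most $\Gamma$, and hence $V$-norm and $W$-norm at most $\Gamma g^{-d/2}$. Blocks with the same $d$ have orthogonal domains and orthogonal ranges. Summing over $d\ge1$ gives, in both norms,

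$$\|\Theta_-\|,\ \|H_-\|\le2\Gamma/\sqrt g=1/(4\Gamma).$$

The Neumann series $\Theta_+^{-1}=\sum_j(\Theta^{-1}\Theta_-)^j\Theta^{-1}$ now gives $\|\Theta_+^{-1}\|_V\le2\Gamma$. With $\Xi:=H_+\Theta_+^{-1}$, the identity $G\Theta=H$ becomes

$$G=\Xi+(H_--G\Theta_-)\Theta_+^{-1}. \tag{13}$$

It follows that $\|\Xi\|_V\le\Gamma+\frac12+\frac\Gamma2\le2\Gamma$.

**Step 4: blocks that do not lower the level.** The series $\Theta_+$ is block triangular with constant term $I$. Hence neither $\Theta_+^{-1}$ nor $\Xi$ lowers the level.

For any such series, the $W$-norm is at most the $V$-norm. Indeed, changing from $V$ to $W$ amounts to multiplying the block from level $i$ to level $j\ge i$ by

$$e^{-(\nu_j-\nu_i)/2}=\int_{\mathbb R}e^{\mathrm i\omega(\nu_j-\nu_i)/2}\,\frac{d\omega}{\pi(1+\omega^2)}.$$

This is an average of conjugations by $V$-unitary maps, and complexification does not change the norm.

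Equation 13 therefore gives $\|G\|_W\le2\Gamma+\frac12+\frac12\|G\|_W$. This norm is finite because $V$ and $W$ are equivalent, so $\|G\|_W\le5\Gamma$. In other words,

$$\mathcal L_q(I+\mathcal V_q(W))\preceq25\Lambda^2W\quad\text{on }\mathcal R.$$

**Step 5: conclusion.** Take $s:=25\Lambda^2$ and $\tilde S:=\mathcal L_q^s(I+\mathcal V_q(W))$. Since $h_\tau\ge1$, we have $\tilde S\preceq W$ on $\mathcal R$. Thus $\mathcal V_q(\tilde S)\preceq\mathcal V_q(W)$, and Lemma 3 applies. It gives

$$V\preceq\lambda U,\qquad\lambda:=(1+100\Lambda^2/\varepsilon)^{7r}g^r.$$

By equation 9, $Y_q\preceq\lambda\Lambda Y_p$ and $E^\top S_qE\preceq\lambda\chi^2Y_p$. Equation 11 extends the comparison to the whole state space. Using $g=(224\Lambda^2/\varepsilon)^2$ and $\Lambda\le12\chi/\sqrt\varepsilon$,

$$S_q\preceq\lambda\,\frac{36\Lambda^2}\varepsilon\,S_p\preceq\Big(\frac{15\Lambda}{\sqrt\varepsilon}\Big)^{20r}S_p\preceq\Big(\frac{180\chi}\varepsilon\Big)^{20r}S_p.\qquad\square$$

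## B Proofs for Stability During Learning

### B.1 Proof of Theorem 2

*Proof.* Let $N_t\le1+t/T$ count the policy changes up to time $t$. Theorem 1 gives, on every sample path,

$$\mu^{-N_{t+1}}|x_{t+1}|^2_{P_{p_{t+1}}}\le\mu^{-N_t}|x_{t+1}|^2_{P_{p_t}}.$$

Given $\mathcal F_t$, the right side has expectation at most $e^{-\varepsilon/4}\mu^{-N_t}|x_t|^2_{P_{p_t}}$. Therefore

$$\mathbb E|x_t|^2_{P_{p_t}}\le\mu^{1+t/T}e^{-\varepsilon t/4}\,\mathbb E|x_0|^2_{P_{p_0}}\le\mu e^{-\varepsilon t/8}\,\mathbb E|x_0|^2_{P_{p_0}}.$$

The uniform bounds on $P_p$ give the first claim.

The same argument applies to any $\mathcal F_s$-measurable vector propagated by the switching sequence from time $s$. By superposition and Minkowski's inequality, the disturbed state satisfies

$$\|x_t\|_{L^2}\le\sqrt{C_0}\Big(\|x_0\|_{L^2}+\sum_{s<t}e^{-\varepsilon(t-s-1)/16}\|v_s\|_{L^2}\Big),$$

which is bounded. $\square$

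### B.2 Proof of Theorem 3

*Proof.* Divide time into blocks of length $T_0:=\lceil320r\log(46/\varepsilon)/\varepsilon\rceil$, so that $T_0D\le\sqrt\varepsilon/5$. Let $p$ be the policy at the start of a block. Up to and including the start of the next block, $|p_t(m)-p(m)|\le(\sqrt\varepsilon/4)\,p(m)$. By Cauchy–Schwarz,

$$\mathbb E\big[|x_{t+1}|_{P_p}\mid\mathcal F_t\big]\le\Big(\sum_{m:\,p(m)>0}\frac{p_t(m)^2}{p(m)}\Big)^{1/2}\big(x_t^\top\mathcal T_p(P_p)x_t\big)^{1/2}\le\sqrt{1+\varepsilon/16}\;e^{-\varepsilon/8}|x_t|_{P_p}.$$

The factor on the right is at most $e^{-3\varepsilon/32}$. By Theorem 1, changing the reference policy at the end of the block multiplies the norm by at most $(1+45/\sqrt\varepsilon)^{10r}\le e^{\varepsilon T_0/32}$. Together these give the rate $e^{-\varepsilon t/16}$. Finally, $\sum_t\mathbb E|x_t|<\infty$ implies almost-sure convergence. $\square$

## C Proofs for Limits on the Update Rate

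Throughout, $\varepsilon$ is below a sufficiently small absolute constant. Label the two modes by $\xi=\pm1$, and parameterize a policy by $\delta:=\mathbb E\xi$. For $|\delta|,|\delta'|\le1/2$, the two policies are at distance at most $2|\delta-\delta'|$.

Any pair $F_\pm$ whose difference has rank at most $r$ arises from a plant with $r$ inputs. It suffices to take $A=F_-$ and $K_-=0$, and to factor $F_--F_+=BK_+$.

### C.1 A Ring of Amplifiers

The construction is related to growth through dispersal among time-varying sinks (Katriel (2022)). Two groups of amplifiers prefer opposite policies, and the schedule favors whichever group holds the signal.

Let $k:=\lfloor r/2\rfloor$. Arrange the state coordinates, called cells, in a cycle:

- $k$ active cells of sign $s=+1$, followed by $N$ delay cells;
- $k$ active cells of sign $s=-1$, followed by $N$ delay cells.

At each step, a cell retains a multiple of its content and passes a multiple to the next cell. A delay cell retains nothing and passes with gain one. Only the gains of the active cells depend on $\xi$, so $F_+-F_-$ has rank at most $2k\le r$. The initial state is the unit vector of the first active cell.

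**Fixed policies.** A nonnegative matrix $\mathsf N$ with diagonal entries $\ell_i$ and cyclic transfer entries $b_i$ has characteristic equation $\prod_i(\lambda-\ell_i)=\prod_ib_i$. Hence $\rho(\mathsf N)\le1/z$ whenever all $z\ell_i<1$ and

$$\prod_i\frac{zb_i}{1-z\ell_i}\le1. \tag{14}$$

**Schedule.** Set $L:=\lfloor1/\varepsilon\rfloor$, $b:=250\varepsilon$ and $c_0:=10^6$, so that $Lb\ge125$. Given an amplitude $\bar\delta\le1/2$ and an integer $J\ge1$, let

$$N:=L+JT,\qquad\Pi:=kL+N,\qquad t_j:=j\Pi+kL.$$

In phase $j=0,1,\dots$, hold $\delta_t=(-1)^j\bar\delta$ for $j\Pi-L<t<t_j$. Then reverse the sign in $J$ equal increments, at the times $t_j+iT$ with $0\le i<J$. Updates are at least $T$ steps apart and have size at most $4\bar\delta/J$.

**Regular paths.** Call a path through the cells *regular* if, in each phase $j$, it leaves the $i$th active cell of sign $(-1)^j$ at a step in $[j\Pi+(i-1)L,\ j\Pi+iL)$. Such a path reaches the next group at a time in $((j+1)\Pi-L,\ (j+1)\Pi]$. The departure times can therefore be chosen independently, and there are $L^{k(j+1)}$ regular paths up to time $t_j$.

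A regular path is retained at most $2L$ times on each visit to an active cell. Whenever it occupies an active cell of sign $s$, the policy is $\delta_t=s\bar\delta$.

### C.2 Proof of Theorem 4, Part 1

*Proof.* We have $\log(1+\chi/\varepsilon)\le D+\log(1+\min\{D,1\}/\varepsilon)$. For $D\le10$, the first term is at most a constant times the second. Also $k\ge r/3$, and a learner with step bound 1 is a learner for every larger bound. It therefore suffices to treat two cases, with a small absolute constant $c'$.

**Case A: $D\le1$ and $\varepsilon T\le c'k\log(1+D/\varepsilon)$.** When $\xi=s$, let an active cell of sign $s$ retain with gain $\sqrt{2e^{-2\varepsilon}/(1+\bar\delta)}$ and pass nothing. Otherwise, let it retain nothing and pass with gain $\sqrt{2b}$.

Each column of $F_\pm$ has at most one nonzero entry. Diagonal second-moment matrices therefore stay diagonal. They evolve by a ring matrix $\mathsf N$ whose active entries are

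$$\ell_s=e^{-2\varepsilon}\frac{1+s\delta}{1+\bar\delta},\qquad b_s=b(1-s\delta).$$

Starting from second moment $I$ shows that $\rho(p)=\rho(\mathsf N)$.

Take $z=e^\varepsilon$ and $|\delta|\le\bar\delta$. Both signs satisfy $1-z\ell_s\ge\varepsilon/2$, and a sign with $s\delta\le0$ satisfies $1-z\ell_s\ge\bar\delta/2$. The product in equation 14 is thus at most $e^{2\varepsilon N}(c_0\varepsilon/\bar\delta)^k$. Choose

$$\delta_*:=e^4c_0\varepsilon,\qquad\bar\delta:=\max\{\delta_*,D/4\},\qquad J:=\lceil4\bar\delta/D\rceil.$$

Updates then have size at most $D$. Since $2\varepsilon L\le2$ and $\log(\bar\delta/(c_0\varepsilon))\ge4$, every policy used has margin $\varepsilon$ provided that

$$4\varepsilon JT\le k\log\big(\bar\delta/(c_0\varepsilon)\big).$$

If $D\le4\delta_*$, then $J\le8\delta_*/D$, and it suffices that $\varepsilon T\le kD/(8\delta_*)$. Otherwise $J=1$, and $\log(D/(4c_0\varepsilon))\ge4$ is at least a constant times $\log(1+D/\varepsilon)$. In both situations the requirement follows for small $c'$.

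Along a regular path, each retention has second-moment weight $e^{-2\varepsilon}$, and each departure from an active cell has weight at least $b/2$. Summing over regular paths,

$$\mathbb E|x_{t_j}|^2\ge\big(Lb\,e^{-4}/2\big)^{k(j+1)}\ge1.1^{k(j+1)}\to\infty.$$

**Case B: $D\ge10$ and $\varepsilon T\le kD/4$.** Use the ring with $N=T$. An active cell retains nothing. It passes with gain 2 if $\xi=s$, and with gain 0 otherwise.

Use the two policies with odds $e^{\pm D}$, which are at distance $D$. Under either one, the second-moment weight of the full cycle is at most $(16e^{-D})^k$, and the cycle has length $2(k+T)$. Both policies have margin $\varepsilon$, because $2\varepsilon(k+T)\le k(D-\log16)$.

Alternate the policies every $k+T$ steps, starting with the one that favors $+1$. The signal then meets every active cell under its favored policy. Each such cell multiplies the second moment by at least 2. $\square$

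### C.3 Proof of Theorem 4, Part 2

*Proof.* Use C.1 with $T=1$, $J=kL$ and $\bar\delta=e^2c_0\sqrt\varepsilon$. Updates have size at most $8e^2c_0\varepsilon^{3/2}/k$. Let an active cell of sign $s$ always pass with gain $b$, and retain with gain

$$\exp\big(\sqrt\varepsilon\,(s\xi-\bar\delta)-2\varepsilon\big).$$

Fix a policy with $|\delta|\le\bar\delta$. Hoeffding's lemma, $\mathbb Ee^{a\xi}\le e^{a\delta+a^2/2}$, bounds the $L^2$ norm of the retention gain by

$$\ell_s:=\exp\big(-\sqrt\varepsilon\,(\bar\delta-s\delta)-\varepsilon\big).$$

By independence and Minkowski's inequality, the $L^2$ norms of the coordinates are dominated by the iterates of the corresponding ring matrix $\mathsf N$. Hence $\rho(p)\le\rho(\mathsf N)^2$.

Take $z=e^{\varepsilon/2}$. Both signs satisfy $1-z\ell_s\ge\varepsilon/4$, and one satisfies $1-z\ell_s\ge\sqrt\varepsilon\,\bar\delta/2$. Since $\varepsilon N\le2k$, the product in equation 14 is at most $e^{2k}(c_0\sqrt\varepsilon/\bar\delta)^k=1$. Every policy used therefore has margin $\varepsilon$.

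All gains are nonnegative, so $\|x_{t_j}\|_1$ is at least the total weight of the regular paths. Let $f_t\in[0,1]$ be the fraction of regular paths retained in an active cell at step $t$, and let $s_t$ be the sign of that phase. Both are deterministic and, for $t<t_j$, independent of $j$. Also $\sum_{t<t_j}f_t\le2Lk(j+1)$. The arithmetic–geometric mean inequality gives

$$\log\|x_{t_j}\|_1\ge k(j+1)\big(\log(Lb)-4\big)+\sqrt\varepsilon\sum_{t<t_j}f_t\,(s_t\xi_t-\bar\delta).$$

The last sum has independent, bounded, centered terms, so it is $o(j)$ almost surely. Since $\log125>4$, the state is almost surely unbounded. By Fatou's lemma, so is its first absolute moment. $\square$

### C.4 Proof of Theorem 4, Part 3

*Proof.* The example is a discrete form of classical parametric resonance. Let $O$ be the planar rotation by $\omega:=100\varepsilon$, let $a:=\sqrt\varepsilon/2$, and set

$$A_v:=O(I+v\,e_1e_2^\top),\qquad F_\xi:=e^{-\varepsilon}A_{a\xi}.$$

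The difference $F_+-F_-$ has rank one.

Fix a policy with $v:=a\delta\in[-\omega/2,\omega/2]$. Since $\det A_v=1$, the quadratic form $\Omega(x):=\det[x,A_vx]/\sin\omega$ is invariant under $A_v$. It satisfies

$$\big|\Omega(x)-|x|^2\big|\le\frac{|v|}{\sin\omega}|x|^2\le0.6|x|^2.$$

Separating mean and variance,

$$\mathbb E\,\Omega(F_\xi x)\le e^{-2\varepsilon}\big(\Omega(x)+1.6a^2|x|^2\big)\le e^{-2\varepsilon}(1+4a^2)\,\Omega(x)\le e^{-\varepsilon}\Omega(x). \tag{15}$$

The policy therefore has margin $\varepsilon$.

Define a deterministic schedule recursively. Let $y_0=x_0\ne0$, let $\phi_t$ be the polar angle of $y_t$, and put

$$v_t:=\frac\omega2\sin2\phi_t,\qquad\delta_t:=v_t/a,\qquad y_{t+1}:=e^{-\varepsilon}A_{v_t}y_t.$$

Then $y_t=\mathbb Ex_t$ and $|\delta_t|\le100\sqrt\varepsilon\le1/2$. A shear of size $v$ changes the polar angle by at most $|v|$, so $\phi_{t+1}-\phi_t\in[\omega/2,3\omega/2]$. Hence $|v_{t+1}-v_t|\le3\omega^2/2$, and updates have size at most $3\omega^2/a=6\cdot10^4\varepsilon^{3/2}$.

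Direct expansion gives

$$|y_{t+1}|^2\ge e^{-2\varepsilon}\Big(1+\frac\omega2\sin^22\phi_t\Big)|y_t|^2.$$

The condition $\sin^22\phi\ge1/2$ alternately holds and fails on arcs of length $\pi/4$. Each arc where it holds receives at least $\lfloor\pi/(6\omega)\rfloor$ iterates, and each other arc receives at most $\lceil\pi/(2\omega)\rceil$. For small $\varepsilon$, it thus holds at an asymptotic fraction of at least $1/5$ of the steps. Therefore

$$\liminf_{t\to\infty}\frac1t\log|y_t|^2\ge-2\varepsilon+\frac15\log(1+25\varepsilon)>0.\qquad\square$$

### C.5 Proof of Proposition 1

*Proof.* For the first statement, use the example of C.4. Equation 15 gives $\mathcal T_p^t(I)\preceq4e^{-\varepsilon t}I$, so the solution of $S=I+\mathcal T_p(S)$ satisfies $S\preceq(8/\varepsilon)I$. Since $\|F_\pm\|_2\le3/2$, we have $H_k\le18/\varepsilon$. The rule therefore permits every step of $\ell_1$-length at most $\beta\varepsilon/9$. With $\theta_t=\log p_t$, the divergent schedule has steps of length $O(\varepsilon^{3/2})$, which are permitted for small $\varepsilon$.

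For the second statement, keep the sequence $v_t$ but let $a$ be arbitrarily large. The averaged matrices $e^{-\varepsilon}A_{v_t}$ and the divergent trajectory $y_t$ are unchanged. Each $A_{v_t}$ preserves a positive definite form, so $\rho(\bar F_{p_t})=e^{-\varepsilon}$. The step bound $3\omega^2/a$ tends to zero as $a\to\infty$. $\square$
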